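# Approximating the Vitality of Every Edge with a Constant Number of Maximum Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

The vitality of an edge in a directed network is the amount by which its removal lowers the maximum $s$-$t$ flow $F$. Gonshorovitz found all edges of positive vitality with $O(n)$ max flow computations. We show that under the Strong Exponential Time Hypothesis this is nearly optimal on sparse networks, and that the factor $n$ disappears when vitalities below $\epsilon F$ need not be told apart.

Every network has a list of maximum flows, whose length depends only on $\epsilon$, such that each edge carries in one of them at most the larger of its vitality and $\epsilon F$. The list gives every vitality above $\epsilon F$ exactly, and a $(1-\epsilon)$-approximate maximum flow after the removal of any one edge. For fixed $\epsilon$ and polynomially bounded integer capacities, it is computed deterministically in almost-linear time. A randomized algorithm computes the same vitalities with $O(\epsilon^{-1}\log^2 m)$ max flow computations.

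We also consider reducing the flow to a threshold $k$ by removing at most $q$ edges. For fixed $q$ and $\epsilon$, a randomized algorithm with polylogarithmically many max flow computations reduces the flow to $(1+\epsilon)k$ while paying no more than the optimum.

## 1 Introduction

We ask how many flow computations are needed to find the edges on which a maximum flow depends. Throughout, $G=(V,E)$ is a directed graph with $n$ vertices, $m$ edges, a source $s$ and a target $t$. Every edge has a positive integer capacity $c_e$ and a nonnegative integer removal cost $r_e$. We write $F>0$ for the maximum flow value, and $F(D)$ for this value after a set $D$ of edges is removed. The *vitality* of an edge is $\Delta_e=F-F(\{e\})$, and the edge is *necessary* if $\Delta_e>0$.

Of the following three problems, the first is from the thesis of Gonshorovitz [14]. The third is the flow reduction problem of [14] with a bound on the number of edges.

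**Definition 1 (Min Necessary Edge Problem).** *Find a necessary edge of least cost.*

**Definition 2 ($\epsilon$-Vitality Problem).** *Given $0<\epsilon\le 1/2$, compute $\max\{\Delta_e,\epsilon F\}$ for every edge $e$.*

**Definition 3 (Flow Reduction with $q$ Edges).** *Given integers $q\ge1$ and $k\ge0$, find a set $D$ of least total cost with $|D|\le q$ and $F(D)\le k$.*

A solution of the $\epsilon$-vitality problem gives all the values $F(\{e\})$ within a factor of $1-\epsilon$. It also identifies the cheapest edge whose removal destroys more than an $\epsilon$ fraction of the flow.

The application in [14] is the auditing of bank transfers. A suspect who moved more than $F-\Delta_e$ units of money from account $s$ to account $t$ must have used the transfer $e$. An edge of tiny vitality is therefore guaranteed to be useful only when the suspect moved nearly the largest possible amount. Our results show that these edges are also the reason why the problem is expensive.

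## 2 Results

The vitality of an edge is the least amount that it carries in a maximum flow (Lemma 8). Different edges attain their minima in different flows. Our main result is that a bounded number of flows nearly attain all the minima, however large the network is.

**Theorem 4** *For every network and every $0<\epsilon\le1/2$ there are $N=2^{O(\epsilon^{-1}\log\epsilon^{-1})}$ maximum flows $f_1,\dots,f_N$ such that every edge $e$ satisfies*
$$\Delta_e\ \le\ \min_i f_i(e)\ \le\ \max\{\Delta_e,\epsilon F\}.$$
*The deterministic algorithm $\mathcal A$ finds them with $2^{O(\epsilon^{-1}\log\epsilon^{-1})}$ min cost flow computations.*

These flows solve the $\epsilon$-vitality problem. They also tell us how to reroute. When $e$ is removed, take the flow that uses it least and discard the paths through $e$. What remains has value at least $(1-\epsilon)F(\{e\})$, and it is a maximum flow of $G-e$ if $\Delta_e\ge\epsilon F$.

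If only the values are wanted, the dependence on $1/\epsilon$ can be made linear.

**Theorem 5** *The randomized algorithm $\mathcal B$ solves the $\epsilon$-vitality problem with high probability, using $O(\epsilon^{-1}\log^2m)$ max flow computations.*

By halving $\epsilon$ until some value exceeds $\epsilon F$, we find an edge of largest vitality $\Delta^*$ with $O((F/\Delta^*)\log^2m)$ max flow computations.

The next theorem shows that the relaxation is needed.

**Theorem 6** *Assume the Strong Exponential Time Hypothesis (SETH) for randomized algorithms, and let $\delta>0$. Then the min necessary edge problem cannot be solved in time $O(m^{2-\delta})$, and the $\epsilon$-vitality problem cannot be solved in time $O(m^{1+\delta}\epsilon^{-1/2+\delta})$. This holds for acyclic networks with $m=O(n\log n)$, capacities at most $n$, and costs in $\{1,2\}$.*

Finally, we extend the method of algorithm $\mathcal B$ to several edges. Only the threshold is relaxed, and the cost is not.

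**Theorem 7** *Let $0<\epsilon\le1$. Given a feasible instance of flow reduction with $q$ edges, the randomized algorithm $\mathcal C$ outputs with high probability a set $D'$ of at most $q$ edges with $F(D')\le(1+\epsilon)k$, whose cost is at most that of an optimal solution. It uses*
$$(4/\epsilon)^{O(q^3\log 2q)}\,(\log m)^{O(q^2)}$$
*max flow computations. For $k=0$ the output is optimal, and $(\log m)^{O(q^2)}$ computations suffice.*

Max flows and min cost flows with polynomially bounded integer data can be computed deterministically in time $m^{1+o(1)}$ [9]. For such data and fixed $\epsilon$ and $q$, all three algorithms therefore run in time $m^{1+o(1)}$.

We do not determine the best dependence on $\epsilon$. The length of the list in Theorem 4 must be $\Omega(1/\epsilon)$, and we do not know whether it can be polynomial in $1/\epsilon$. Theorems 5 and 6 leave the exponent of $1/\epsilon$ in the running time between $1/2$ and $1$.

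## 3 Related Work

With unit capacities, one maximum flow determines all necessary edges, by the work of Picard and Queyranne [18]. For general capacities, $O(n)$ max flow computations are known to suffice for each of the following tasks:

- finding the least flow on each edge, in networks that arise from statistical tables (Gusfield [15]);
- finding the most vital edge of an undirected graph (Aneja, Chandrasekaran and Nair [4]);
- finding all necessary edges of a directed graph (Gonshorovitz [14]);
- computing all vitalities in undirected graphs (Ausiello et al. [5]) and in directed graphs (Baswana and Bhanja [7]).

Balzotti and Franciosa [6] gave faster additive approximations for undirected planar graphs. We know of no earlier approximation scheme with $o(n)$ flow computations for general networks. The analogous result for shortest paths is Bernstein's near-linear approximation scheme for replacement paths [8].

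The closest result to Theorem 4 is by Ahi, Choudhary, Pande, Pushpraj and Saggi [3]. For unit capacities they construct $F+1$ maximum flows such that every edge that is not necessary is avoided by one of them. They lower the capacities of all these edges slightly, check every cut, and decompose the resulting flow. We also lower capacities and check every cut. With general capacities this cannot be done for all edges at once, and the task is to divide the edges into a bounded number of groups for which it can.

Flow reduction is NP-hard [22], and its approximability is tied to that of densest subgraph [11]. The bi-criteria algorithms of Burch et al. [10] and of [14] may pay $1+1/\epsilon$ times the optimal cost in order to guarantee flow at most $(1+\epsilon)k$.

The case $k=0$ of Definition 3 is known as Weighted $st$-Cut. Kim, Kratsch, Pilipczuk and Wahlström [16] solved it in time $2^{O(q^4\log q)}n^{O(1)}$ by *flow-augmentation*, which adds random edges of infinite capacity that are compatible with an unknown small cut. Algorithm $\mathcal C$ uses this idea, for a cut that may have any number of edges. For Weighted $st$-Cut with polynomially bounded weights, Theorem 7 gives randomized time $2^{O(q^2\log 2q)}m^{1+o(1)}$.

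We also use the nesting of minimum cuts from parametric optimization [20, 13], and Felsner's on-line chain partition [12] in the form given by Agarwal and Garg [2]. Theorem 6 adapts the kind of reduction used for single-source and all-pairs max flow in [1, 17].

## 4 General Background

A *cut* is a vertex set $S$ with $s\in S$ and $t\notin S$. The edges leaving and entering it form the sets $\mathrm{out}(S)$ and $\mathrm{in}(S)$. Its capacity $c(S)$ is the total capacity of $\mathrm{out}(S)$. Capacities of cuts are submodular:
$$c(S\cup S')+c(S\cap S')\le c(S)+c(S').$$
Every flow $f$ satisfies $f(\mathrm{out}(S))-f(\mathrm{in}(S))=|f|$.

A flow is *acyclic* if the edges that carry flow contain no directed cycle. A flow can be made acyclic in time $O(m\log n)$, keeping its value and increasing it on no edge [19]. The *random path* of an acyclic flow $f$ starts at $s$ and leaves each vertex by an edge chosen with probability proportional to its flow, until it reaches $t$. By induction along a topological order, it uses an edge $e$ with probability $f(e)/|f|$.

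The following fact is known (see [7]).

**Lemma 8** *Every maximum flow has $f(e)\ge\Delta_e$. If the capacity of the single edge $e$ is lowered to $\Delta_e$, every cut still has capacity at least $F$.*

**Proof** Discarding the paths through $e$ from a path decomposition of $f$ shows that $F(\{e\})\ge F-f(e)$. A cut with $e\in\mathrm{out}(S)$ satisfies $c(S)-c_e\ge F(\{e\})=F-\Delta_e$, and other cuts are unaffected. □

A *constraint* is a pair $(X,Y)$ of vertex sets. A cut satisfies it if it contains $X$ and is disjoint from $Y$. It is *optimal* for the constraint if it has least capacity among such cuts. Write $(X,Y)\preceq(X',Y')$ if $X\subseteq X'$ and $Y\supseteq Y'$.

**Lemma 9** *Let $K_1\preceq K_2\preceq K_3$ be constraints, each satisfied by a cut of finite capacity. Let $A\subseteq B$ be optimal cuts for $K_1$ and $K_3$. Then $K_2$ has an optimal cut $S$ with $A\subseteq S\subseteq B$. The same holds without $K_1$ if $A=\{s\}$, and without $K_3$ if $B=V\setminus\{t\}$.*

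**Proof** Let $S$ be optimal for $K_2$. The cut $S\cup B$ satisfies $K_3$, so $c(S\cup B)\ge c(B)$. By submodularity, $S'=S\cap B$ has capacity at most $c(S)$, and it satisfies $K_2$. In the same way $S'\cap A$ satisfies $K_1$, so $S'\cup A$ has capacity at most $c(S')$. It satisfies $K_2$ and lies between $A$ and $B$. □

We use Lemma 9 for divide and conquer. To search between $A$ and $B$, contract $A$ into the source and $V\setminus B$ into the target, and merge the edges from source to target into one edge. Discard the other edges that have no endpoint in $B\setminus A$.

If the sets $B\setminus A$ of at most $n$ subproblems are disjoint, then each original edge is kept in at most two of them. Their total size is therefore linear. After identifying their sources and identifying their targets, one max flow computation solves them all.

We assume that $G$ has no isolated vertices. An infinite capacity is represented by a number exceeding the sum of the finite ones. Our auxiliary networks have $O(m)$ edges in Section 5 and $O(m+q^3n\log(4/\epsilon))$ edges in Section 6. The work outside the flow computations is bounded by the stated number of computations times a near-linear factor. "With high probability" means with probability at least $1-m^{-b}$, for any chosen constant $b$.

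## 5 The Min Necessary Edge Problem

We first show that the exact problem is hard, and then give the two algorithms for its relaxation.

### 5.1 Hardness

In the *orthogonal vectors* problem we are given two sets $A,B$, each of $L$ vectors in $\{0,1\}^d$. We must decide whether some $a\in A$ and $b\in B$ have no common coordinate equal to one. Under SETH, for every $\delta>0$ there is a constant $C$ such that this problem has no $O(L^{2-\delta})$ time algorithm for $d=C\log L$ [21].

**Proof (Theorem 6).** Besides $s$ and $t$, create a vertex for every vector and every coordinate. Add the following edges:

- $(s,a)$ of capacity 1, for each $a\in A$;
- $(a,i)$ of capacity $L$ whenever $a_i=1$, and $(i,b)$ of capacity $L$ whenever $b_i=1$;
- $e_b=(s,b)$ and $(b,t)$, both of capacity $L$, for each $b\in B$.

The edges $e_b$ cost 1 and all other edges cost 2. The paths $s,b,t$ saturate all edges into $t$, so $F=L^2$.

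Let $z_b$ be the number of vectors of $A$ that are not orthogonal to $b$. After $e_b$ is removed, we can still send $L$ units through each other vector of $B$. We can also send one unit to $b$ through each of these $z_b$ vectors. No more can reach $b$, since no other vector of $A$ has a path to it. Hence $\Delta_{e_b}=L-z_b$.

Thus a necessary edge of cost 1 exists if and only if there is an orthogonal pair. Solving the $\epsilon$-vitality problem with $\epsilon=1/(2L^2)$ also decides this. Since $m=O(L\log L)$, either running time in the theorem would solve orthogonal vectors in time $O(L^{2-\delta}\,\mathrm{polylog}\,L)$ for every $C$. □

### 5.2 A Constant Number of Maximum Flows

Two parallel edges may each be able to hand their flow to the other, although they cannot both do so at once. We show that edges which are traversed one after another by enough flow can all be relieved simultaneously.

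**Definition 10** *Let $f$ be an acyclic maximum flow and let $\delta>0$. A sequence of edges $e_1,\dots,e_\ell$ is a $\delta$-chain if, for each $i<\ell$, the random path of $f$ uses $e_i$ and later $e_{i+1}$ with probability at least $\delta$.*

**Lemma 11** *Let $e_1,\dots,e_\ell$ be a $\delta$-chain. Lower the capacity of each $e_i$ to a value that is at least $\max\{\Delta_{e_i},\,f(e_i)-\delta F/2\}$. Then the maximum flow is still $F$.*

**Proof** Let $S$ be a cut, and let $j$ be the number of chain edges in $\mathrm{out}(S)$. If $j\le1$, the new capacity of $S$ is at least $F$ by Lemma 8. Assume that $j\ge2$, and fix a topological order for $f$.

Let $e_a$ and $e_b$, with $a<b$, be consecutive among these $j$ edges. The sequence
$$\mathrm{head}(e_a),\ \mathrm{tail}(e_{a+1}),\ \mathrm{head}(e_{a+1}),\ \dots,\ \mathrm{tail}(e_b)$$
starts outside $S$ and ends in $S$. So it has consecutive terms $y\notin S$ and $z\in S$. These are either the two ends of a chain edge, or the head of one chain edge and the tail of the next. In both cases the random path visits $y$ and later $z$ with probability at least $\delta$.

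Whenever it does so, it uses an edge of $\mathrm{in}(S)$ whose ends lie in the interval from $\mathrm{head}(e_a)$ to $\mathrm{tail}(e_b)$ of the topological order. The edges of $\mathrm{in}(S)$ within this interval therefore carry at least $\delta F$.

The $j-1$ intervals obtained in this way are disjoint. Hence $f(\mathrm{in}(S))\ge(j-1)\delta F\ge j\delta F/2$. The new capacity of $S$ is at least
$$f(\mathrm{out}(S))-j\delta F/2\ =\ F+f(\mathrm{in}(S))-j\delta F/2\ \ge\ F.$$
□

Next we show that the edges with large flow form a bounded number of chains.

**Lemma 12** *Let $f$ be an acyclic maximum flow, and let $1/\alpha$ be a positive integer. Any set of edges with $f(e)\ge\alpha F$ can be partitioned into at most $3/\alpha^2$ sequences that are $(\alpha^2/4)$-chains. This takes $O(m/\alpha^2)$ arithmetic operations.*

**Proof** Let $\pi(b,e)$ be the probability that the random path uses both $b$ and $e$. We will use a test that declares a pair *linked* or *unlinked*. It guarantees that $\pi\ge\alpha^2/4$ for linked pairs, and that $\pi<\alpha^2/2$ for unlinked pairs.

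Let $w=2/\alpha$. No $w$ of the given edges are pairwise unlinked. Otherwise, by inclusion and exclusion, the random path would use one of them with probability at least $w\alpha-\binom w2\alpha^2/2>1$.

We scan the edges in the topological order of their tails and apply Felsner's rule [12, 2]. Call the last edge of a chain its *top*. The chains are kept in groups $\mathcal G_1,\dots,\mathcal G_w$, initially empty. The invariant is that $|\mathcal G_i|\le i$ and that the tops in each group are pairwise unlinked.

For a new edge $e$, take the least $i$ such that $e$ is linked to a top in $\mathcal G_i$ or $|\mathcal G_i|<i$. It exists because $|\mathcal G_w|<w$. If $e$ is linked to the top of a chain $C\in\mathcal G_i$, append $e$ to $C$. Otherwise start a new chain $C=(e)$ in $\mathcal G_i$. If $i>1$, replace the pair
$$(\mathcal G_{i-1},\ \mathcal G_i)\qquad\text{by}\qquad(\mathcal G_i\setminus\{C\},\ \mathcal G_{i-1}\cup\{C\}).$$
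The size bounds are kept. By the choice of $i$, the edge $e$ is linked to no top of the old $\mathcal G_{i-1}$, so the tops in each group remain unlinked. There are at most $w(w+1)/2\le3/\alpha^2$ chains, and consecutive edges of a chain are linked.

It remains to implement the test, which is applied only to a current top $b$ and the new edge $e$. Let $p_b(v)$ be the probability that the path has used $b$ before reaching $v$, given that it visits $v$. By the Markov property,
$$\pi(b,e)=p_b(\mathrm{tail}(e))\,f(e)/F.$$
Also $p_b(s)=0$. For other $v$, the number $p_b(v)$ is an average over the edges $(u,v)$ entering $v$, weighted by their flow. The edge $b$ contributes 1 to this average, and any other edge contributes $p_b(u)$.

When the scan reaches $v$, we compute and store $p_b(v)$ for all current tops $b$. If a needed value $p_b(u)$ was not stored, then the tail of $b$ does not precede $u$, and the value is 0. Rounding each value to a multiple of $\alpha^2/(8n)$ causes a total error of at most $\alpha^2/8$. We declare a pair linked when the computed $\pi$ is at least $3\alpha^2/8$. □

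The algorithm lowers a common ceiling on the edge flows in small steps. After decreasing $\epsilon$ by a factor of less than two, we may assume that it is a power of $1/2$.

Define levels $1=x_0>x_1>\dots>x_T=\epsilon$ as follows. For $\alpha=1/2,1/4,\dots,\epsilon$ in turn, descend from $2\alpha$ to $\alpha$ in $8/\alpha$ steps of size $\alpha^2/8$. Then $T<16/\epsilon$. To keep all numbers integral, multiply the capacities by $8/\epsilon^2$, and scale the flows back at the end.

**Algorithm $\mathcal A$**

*Input:* A network and $\epsilon$.
*Output:* A list of maximum flows.

Find an acyclic maximum flow $f$ and call $\mathrm{Lower}(f,E,0)$. The procedure $\mathrm{Lower}(f,R,i)$ is:

1. If $i=T$, output $f$ and return.
2. Let $R_0=\{e\in R: f(e)\le x_{i+1}F\}$. Call $\mathrm{Lower}(f,R_0,i+1)$.
3. Let $\alpha$ be the parameter of the step from $x_i$ to $x_{i+1}$. Partition $R\setminus R_0$ into chains by Lemma 12.
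4. For each chain $C$:
   - (a) Find a maximum flow $g$ of $G$ that minimizes $\sum_{e\in C}\max\{0,\ g(e)-x_{i+1}F\}$.
   - (b) Make $g$ acyclic and call $\mathrm{Lower}(g,C,i+1)$.

Lemma 12 applies in step 3 because $x_{i+1}\ge\alpha$. Step 4(a) is one min cost flow computation. Each $e\in C$ is split into a free edge of capacity $x_{i+1}F$ and a parallel edge that has the remaining capacity and cost 1 per unit.

**Proof (Theorem 4).** We claim that in every call $\mathrm{Lower}(f,R,i)$,
$$f(e)\le\max\{\Delta_e,\ x_iF\}\qquad\text{for all }e\in R.\tag{1}$$
This holds in the first call, since an acyclic flow puts at most $F$ on an edge. It holds for the call in step 2 by the definition of $R_0$.

Consider a chain $C$ in step 4, and set $c'_e=\max\{\Delta_e,x_{i+1}F\}$ for $e\in C$. Then $c'_e\le f(e)\le c_e$. By (1),
$$c'_e\ \ge\ f(e)-(x_i-x_{i+1})F\ =\ f(e)-\alpha^2F/8 .$$
Since $C$ is an $(\alpha^2/4)$-chain, Lemma 11 gives a maximum flow that puts at most $c'_e$ on every $e\in C$.

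By Lemma 8, the term of $e$ in the objective of step 4(a) is at least $c'_e-x_{i+1}F$ for every maximum flow. The flow just found attains all these lower bounds at once. Every minimizer $g$ must therefore attain them as well, so $g(e)\le c'_e$ on $C$. Making $g$ acyclic preserves this, which proves (1). Note that the algorithm never needs to know the numbers $\Delta_e$.

Each call with $i<T$ distributes $R$ among its children, so every edge reaches a call with $i=T$. There (1) is the upper bound of the theorem. The lower bound is Lemma 8.

A call has at most $3/\alpha^2+1\le4/\epsilon^2$ children, and the depth is less than $16/\epsilon$. The number of calls is thus $2^{O(\epsilon^{-1}\log\epsilon^{-1})}$. □

To see that $\Omega(1/\epsilon)$ flows are needed, let $\epsilon<1/2$ and $\ell=\lceil1/(2\epsilon)\rceil$. Join $s$ to a vertex $v$ by an edge of capacity $\ell-1$, and join $v$ to $t$ by $\ell$ parallel unit edges. The parallel edges have vitality 0, and $\epsilon F<1/2$. In a maximum flow at most one of them carries less than $1/2$, so the list needs $\ell$ flows.

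### 5.3 All Large Vitalities using $O(\epsilon^{-1}\log^2m)$ Max Flow Computations

The second algorithm looks for cuts rather than flows. Consider an $s$-$t$ path with vertices $v_0,\dots,v_\ell$ and edges $e_a=(v_{a-1},v_a)$. Let $M(a)$ be the least capacity of a cut that satisfies
$$K_a=(\{v_0,\dots,v_{a-1}\},\ \{v_a,\dots,v_\ell\}).$$

**Algorithm $\mathcal B$**

*Input:* A network and $\epsilon$.
*Output:* A number $\mu_e$ for every edge.

1. Find an acyclic maximum flow $f$. Set $\mu_e=\epsilon F$ for all $e$.
2. Repeat $O(\epsilon^{-1}\log m)$ times:
   - (a) Draw the random path of $f$, and compute $M(1),\dots,M(\ell)$.
   - (b) For each $a$, replace $\mu_{e_a}$ by $\max\{\mu_{e_a},\ F-M(a)+c_{e_a}\}$.

**Proof (Theorem 5).** The edge $e_a$ leaves every cut that satisfies $K_a$, so $M(a)-c_{e_a}\ge F(\{e_a\})$. Hence $\mu_e\le\max\{\Delta_e,\epsilon F\}$ always holds.

Suppose that $\Delta_e>\epsilon F$, and let $S$ be a minimum cut of $G-e$. The edges of $\mathrm{out}(S)\setminus\{e\}$ have total capacity $F-\Delta_e$. So the random path avoids all of them with probability at least $\Delta_e/F>\epsilon$.

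In that event the path leaves $S$ exactly once, through $e$. Writing $e=e_a$, the cut $S$ then satisfies $K_a$, and step 2(b) sets $\mu_e=\Delta_e$. By a union bound, with high probability this happens for all such edges.

For the running time, observe that $K_1\preceq\dots\preceq K_\ell$. Find an optimal cut for the middle index. By Lemma 9, the smaller indices have optimal cuts inside it, and the larger indices have optimal cuts that contain it. Recurse on the two halves. As explained in Section 4, each of the $O(\log n)$ levels takes one max flow computation. □

## 6 The Flow Reduction Problem

We now remove up to $q$ edges. Let $D$ be an optimal solution, and let $S^*$ be a minimum cut of $G-D$. The algorithm modifies the network at random, hoping never to add an infinite edge that leaves $S^*$.

There are two kinds of steps. When the flow is well above $k$, a random path reveals a sequence of edges that contains a new edge of $D$. Otherwise, either the sequences found so far yield a cheap solution, or we can raise the flow.

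### 6.1 Tracks

**Definition 13** *A track is a nonempty subsequence $e_1,\dots,e_\ell$ of the edges of a simple $s$-$t$ path. Write $e_a=(u_a,v_a)$. A cut $S$ has position $x$ on the track if*
$$u_1,v_1,\dots,u_{x-1},v_{x-1},u_x\in S\qquad\text{and}\qquad v_x,u_{x+1},v_{x+1},\dots,u_\ell,v_\ell\notin S.$$

To *install* a track, delete its edges and add the following edges of infinite capacity:

- $(s,u_1)$ and $(v_\ell,t)$;
- $(v_a,u_a)$ for all $a$;
- $(v_a,u_{a+1})$ and $(u_{a+1},v_a)$ for all $a<\ell$.

None of these edges leaves a cut $S$ if and only if $S$ has a position on the track.

With several removed edges, a path may leave $S^*$ several times. The next lemma extracts from such a path a track on which $S^*$ has a position.

Let $h=\lceil\log_2n\rceil$, and number the edges of the path $0,1,2,\dots$ using $h$ bits. A *pattern of order $p$* prescribes the values of at most $p$ of the bits. It selects the edges whose numbers agree with it. There are at most $(2h+1)^p$ such patterns.

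**Lemma 14** *If a simple $s$-$t$ path leaves a cut $S$ at most $p+1$ times, then some pattern of order $p$ selects a track on which $S$ has a position.*

**Proof** Extend the path to $2^h$ edges by repeating $t$. Perform a binary search, keeping a subpath that starts in $S$ and ends outside $S$. If its middle vertex is in $S$, discard the first half. Otherwise discard the second half. Each step determines one bit, and the search ends at an edge $e$ that leaves $S$.

A discarded first half has both ends in $S$, and a discarded second half has both ends outside $S$. Call a discarded half *mixed* if it has vertices on both sides of the cut. A mixed half contains an edge that leaves $S$, other than $e$. The halves are edge-disjoint, so at most $p$ of them are mixed.

Prescribe the bits of $e$ at the steps that discarded a mixed half. For any other selected edge, the most significant bit in which it differs from $e$ is not prescribed. This edge therefore lies in a discarded half that is not mixed. So both of its ends are in $S$ if it precedes $e$, and both are outside $S$ if it follows $e$. □

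### 6.2 Pairs of Tracks

Let $H$ be a network obtained from $G$ by installing $d\ge1$ disjoint tracks of original edges, and by adding further infinite edges. Track $i$ has edges $e^i_a=(u^i_a,v^i_a)$ for $1\le a\le\ell_i$.

Call a cut *admissible* if its capacity $c_H(S)$ in $H$ is finite. An admissible cut has a position $x_i(S)$ on each track. These positions select a set $D(S)$ of $d$ edges, and
$$c_H(S)=c\big(\mathrm{out}_G(S)\setminus D(S)\big)\ \ge\ F(D(S)).\tag{2}$$
Unions and intersections of admissible cuts are admissible. Their positions are the maxima and the minima of the positions, respectively.

Let $\lambda<\infty$ be the minimum cut capacity of $H$, and let $\theta\ge0$. For all $i$ and $j$, including $i=j$, define
$$M_{ij}(a,b)=\min\{c_H(S):\ S\text{ admissible},\ x_i(S)\ge a,\ x_j(S)\le b\},$$
where an empty minimum is infinite. Let $\beta_{ij}(a)$ be the least $b\in\{1,\dots,\ell_j\}$ with $M_{ij}(a,b)\le\lambda+\theta$, or $\ell_j+1$ if there is none.

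The function $M_{ij}$ is nondecreasing in $a$ and nonincreasing in $b$. Hence $\beta_{ij}$ is nondecreasing, and $M_{ij}(a,b)\le\lambda+\theta$ exactly when $b\ge\beta_{ij}(a)$.

A vector of positions $x=(x_1,\dots,x_d)$ *violates* the pair $(i,j)$ if $x_j<\beta_{ij}(x_i)$. It is *consistent* if it violates no pair.

**Lemma 15** *Every consistent vector $x$ is the position vector of an admissible cut of capacity at most $\lambda+d^2\theta$.*

**Proof** Let $S_{ij}$ attain $M_{ij}(x_i,x_j)$, and put $S=\bigcup_i\bigcap_jS_{ij}$. For each track $l$ we have $x_l(S)=\max_i\min_jx_l(S_{ij})$. Taking $i=l$ shows that this is at least $x_l$. Taking $j=l$ in each minimum shows that it is at most $x_l$.

Call $c_H(\cdot)-\lambda$ the excess of a cut. It is nonnegative and submodular. So the excess of a union, or of an intersection, is at most the sum of the excesses of its terms. Each of the $d^2$ cuts $S_{ij}$ has excess at most $\theta$. □

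Because $\beta_{ij}$ is monotone, the *violation* of a pair can also be enforced by infinite edges. This is the step that raises the flow.

**Lemma 16** *Fix $(i,j)$. For every $a$ with $\beta_{ij}(a)\le\ell_j$, add an infinite edge from $u^j_{\beta_{ij}(a)}$ to $v^i_a$. The cuts that remain admissible are exactly those whose position vector violates $(i,j)$. The new minimum cut capacity exceeds $\lambda+\theta$.*

**Proof** Let $S$ be admissible, with position vector $x$. The edge added for $a$ leaves $S$ exactly when $\beta_{ij}(a)\le x_j$ and $a\ge x_i$. By monotonicity, such an $a$ exists exactly when $\beta_{ij}(x_i)\le x_j$. This proves the first claim. A cut that remains admissible has $c_H(S)\ge M_{ij}(x_i,x_j)>\lambda+\theta$. □

**Lemma 17** *With $O(d^2\log^2n)$ max flow computations we can compute all the functions $\beta_{ij}$, and either find a consistent vector that minimizes $\sum_ir_{e^i_{x_i}}$ or determine that there is no consistent vector.*

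**Proof** Fix $(i,j)$. The value $M_{ij}(a,b)$ is the optimum in $H$ for the constraint
$$K(a,b)=(\{u^i_1,\dots,u^i_a\},\ \{v^j_b,\dots,v^j_{\ell_j}\}).$$
We have $K(a,b)\preceq K(a',b')$ whenever $a\le a'$ and $b\le b'$.

Take the middle value $a$ and find $b=\beta_{ij}(a)$ by binary search. If $b=\ell_j+1$, the same holds for all larger values of $a$, and we recurse only on the smaller ones.

Otherwise let $S$ be an optimal cut for $K(a,b)$. For $a'<a$ we need to test only values $b'\le b$, and by Lemma 9 only cuts inside $S$. For $a'>a$ we need to test only values $b'\ge b$, and only cuts that contain $S$. We recurse on both sides, keeping the bounds inherited from earlier levels. There are $O(\log n)$ levels. The binary searches of one level run simultaneously, with $O(\log n)$ max flow computations.

For the second task, build a network with vertices $(i,a)$ for $1\le a\le\ell_i+1$. Identify all $(i,1)$ as the source and all $(i,\ell_i+1)$ as the target. For every $a\le\ell_i$ add:

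- an edge from $(i,a)$ to $(i,a+1)$ of capacity $r_{e^i_a}$, and an infinite edge in the opposite direction;
- for every $j$, an infinite edge from $(i,a)$ to $(j,\beta_{ij}(a))$.

Since each $\beta_{ij}$ is monotone, the finite cuts of this network are the sets $\{(i,a):a\le x_i\}$ with $x$ consistent. The capacity of such a cut is the cost of $x$, so one more max flow computation suffices. □

### 6.3 The Algorithm

**Algorithm $\mathcal C$**

*Input:* A network with costs, integers $q$ and $k$, and $\epsilon$.
*Output:* The cheapest set recorded in a number of independent trials.

A trial starts with $H=G$ and $d=0$, and repeats the following.

1. Compute the maximum flow value $\lambda$ of $H$. If it is infinite, stop.
2. If $\lambda>(1+\epsilon/2)k$:
   - (a) If $d=q$, stop.
   - (b) Draw the random path of an acyclic maximum flow of $H$, and a uniformly random pattern of order $q-d-1$.
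   - (c) Take the selected edges of finite capacity. If there are none, stop. Otherwise install them as a track and increase $d$ by one.
3. Otherwise:
   - (a) If $d=0$, record the empty set and stop.
   - (b) Apply Lemma 17 with $\theta=((1+\epsilon)k-\lambda)/d^2$. If there is a consistent vector, record the $d$ edges of a cheapest one.
   - (c) Choose a pair $(i,j)$ uniformly at random, and add the edges of Lemma 16.

The finite edges of $H$ are original edges that belong to no track, so the tracks are disjoint.

**Proof (Theorem 7).** By Lemma 15 and (2), every set recorded in step 3(b) reduces the flow to at most $\lambda+d^2\theta=(1+\epsilon)k$. The same bound clearly holds in step 3(a). Every recorded set has at most $q$ edges.

We next bound the length of a trial. Step 2 adds at most $q$ tracks. Suppose that $k>0$, fix $d\ge1$, and consider the gap $(1+\epsilon)k-\lambda$. It is at most $2k$, and step 3 is executed only while it is at least $\epsilon k/2$. By Lemma 16, each execution leaves a gap smaller than $1-1/d^2$ times the previous one. So step 3 is executed at most $d^2\ln(4/\epsilon)+1$ times for this $d$. If $k=0$, it is executed at most once for each $d$, since afterwards $\lambda>0$.

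It remains to bound the probability that a trial records a set of cost at most that of $D$. Recall that $c(\mathrm{out}_G(S^*)\setminus D)\le k$. Call the state of the trial *good* if $S^*$ is admissible and $D(S^*)\subseteq D$. The initial state is good, with $D(S^*)=\emptyset$. In a good state $\lambda$ is finite, and there are two cases.

*Step 2 is executed.* The random path avoids $\mathrm{out}_G(S^*)\setminus D$ with probability at least $1-k/\lambda$. This is at least $\epsilon/3$, and it equals 1 if $k=0$. Suppose that the path avoids these edges.

No infinite edge leaves $S^*$, and the $d$ edges of $D(S^*)$ have been deleted. So the path leaves $S^*$ only through edges of $D\setminus D(S^*)$. There are at most $q-d$ of these, and the path must use at least one. In particular $d<q$.

By Lemma 14, with probability at least $(2h+1)^{-(q-d-1)}$ the cut $S^*$ has a position on the selected sequence. The edge at this position belongs to $D$. It is finite, so it survives step 2(c), and the new state is good.

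*Step 3 is executed.* If $d=0$, the empty set is recorded and we are done. If the position vector of $S^*$ is consistent, the recorded set costs at most as much as $D(S^*)\subseteq D$, and we are done again. Otherwise, with probability at least $1/d^2$, step 3(c) chooses a pair that this vector violates. By Lemma 16 the new state is then good.

Thus a trial that makes all of these favorable choices cannot stop before it records a set of cost at most that of $D$. Since its length is bounded, it does record one. The probability of this is at least
$$\rho=(\epsilon/3)^q\,(2h+1)^{-q(q-1)/2}\,q^{-2q\,(q^2\ln(4/\epsilon)+1)} .$$
For $k=0$ it is at least $\rho=(2h+1)^{-q(q-1)/2}\,q^{-2q}$.

We run $O(\rho^{-1}\log m)$ trials. Each step of a trial takes $O(q^2\log^2n)$ max flow computations, which gives the stated bounds. For $k=0$ the output is itself a feasible solution, and hence it is optimal. □

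The bound for Weighted $st$-Cut stated in Section 3 follows from the standard inequality $(\log m)^z\le z^{O(z)}m^{o(1)}$.
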